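# A conditional $n^{1/3}$ iteration lower bound for interior-point algorithms for monotone weighted linear complementarity problems and linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how far any choice of search direction can reduce the factor $\sqrt n$ in the iteration bounds of interior-point algorithms. We show that every Boolean program with $T$ instructions and at most $(\log T)^{7/5}$ registers reduces, in polylogarithmic parallel time, to a linear feasibility problem of order $n\le T^{3+o(1)}$ that needs only inverse polynomial accuracy. It also reduces to $O(\log n)$ skew-symmetric weighted linear complementarity problems, each asking only to halve nearly uniform weights to constant accuracy. These reductions are unconditional. Assume that such programs, which include hash chains, admit no polynomial speed-up with polynomially many processors. Then no deterministic or randomized algorithm whose iterations have polynomial work and polylogarithmic depth solves either problem in $O(n^{1/3-c})$ iterations, for any $c>0$. We also prove that both problems are hard for the class SC of polynomial time and polylogarithmic space.

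## 1 Introduction and Motivation

Given $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and weights $\omega\in\mathbb R^n_{++}$, the Weighted Linear Complementarity Problem (WLCP) [19] asks for $x,s\in\mathbb R^n$ with

$$xs=\omega,\qquad s=Mx+q,\qquad x,s\ge0, \tag{1}$$

where $xs$ is the componentwise product. The problem is monotone if $x^TMx\ge0$ for all $x$. Monotone matrices, and in particular skew-symmetric ones, belong to every class $P_*(\kappa)$.

Interior-point algorithms (IPAs) for (1) solve a sequence of Newton systems. Many search directions have been derived from algebraic equivalent transformations (AETs) [9, 14]. Chi, Yang and Chen [6] use the AET function $t^2+\sqrt t$ and state an iteration bound with the usual factor $\sqrt n$. Their experiments show almost no dependence on the dimension. In their Problem 3, where $\omega=x_0s_0/2$, the iteration count grows from 74 to 82 as $n$ grows from 100 to 2100. The dependence on the handicap $\kappa$ has recently been improved [11, 17]. It is natural to ask whether some direction also makes a nearly dimension-free bound provable.

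Known lower bounds restrict the geometry of the algorithm. Todd and Ye [22] obtain $\Omega(n^{1/3})$ iterations for a class of long-step primal-dual methods. The bounds in [1, 2] concern methods that stay near a central path, and they use very large coefficients. The P-hardness of Linear Optimization (LO) [10] does not answer the question either. In the usual reduction the error can double at every gate, so $\log(1/\varepsilon)$ is already proportional to the depth of the circuit.

In this paper we give reductions in which the error grows only polynomially. Newton systems can be solved in polylogarithmic parallel time. An IPA with few iterations would therefore be a general method for parallelizing computations. Table 1 summarizes the results, which are stated precisely in Theorems 1 and 2.

| Registers of a program of length $T$ | Order $n$ | Iteration bound | What the bound would imply |
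|---|---|---|---|
| $(\log T)^{7/5}$ | $T^{3+o(1)}$ | $O(n^{1/3-c})$ | polynomial size and depth $T^{1-3c+o(1)}$ for all such programs |
| $(\log T)^k$ | $T^{k+3+o(1)}$ | $n^{o(1)}$ | polynomial size and subpolynomial depth for all of SC |
| $T$ | $2^{O(\log^2T)}$ | $(\log n)^{O(1)}$, deterministic | EXP = PSPACE |

Table 1: Reductions, and their consequences for algorithms with parallel iterations

We do not restrict the search direction, the neighborhood, the path of weights or the access to the data. We require only that one iteration be parallelizable. The lower bounds are conditional, since an unconditional one of this generality would separate P from NC. The exponent $1/3$ is the one that Vladu [23] attains for certain problems with M-matrices.

Our variables are local marginals in the sense of Sherali and Adams [21], and our fingerprints come from the algebraic method of interactive proofs [16]. The closest earlier work is that of Fortnow and Lund [12] on public-coin verifiers with small space, whose games can be written as linear programs [8]. The last row of Table 1 is essentially implicit in their work, and we claim no novelty for it. Used directly, with a field large enough for $T$ steps, that method gives superpolynomial size even in the first row. The logarithmic-space verifier of [13] receives polynomials of large degree, and as far as we can see it yields no linear program of polynomial size. No-signaling proofs were applied to the space complexity of LO in [15].

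The first two rows rest on two ideas. First, we condition on many small fingerprints in succession. The equations that certify one fingerprint then contribute one factor to the size, and not one factor per fingerprint. Second, we certify a fingerprint of nearly optimal length through an auxiliary fingerprint, which is averaged out afterwards.

## 2 Weighted Problems and Sequential Computation

Throughout, $e$ is the all-one vector, $\|\cdot\|$ is the Euclidean norm, and logarithms have base 2. The symbol $\mathbb E$ denotes a uniform average.

### 2.1 Two Problems of Low Accuracy

**Problem HALVE.** The input is a skew-symmetric matrix $M$ of order $n$, a vector $q$, and a point $x_0>0$ with $s_0=Mx_0+q>0$ and $\|x_0s_0-e\|\le1/4$. Each input number is rational with at most $100\log n$ bits. Find $x>0$ such that $s=Mx+q>0$ and $\|xs-e/2\|\le1/10$.

This is (1) with $\omega=e/2$, $\kappa=0$ and $x_0s_0\ge\omega$. A short-step IPA solves it in $O(\sqrt n)$ iterations [20].

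**Problem FEAS.** The input is $A\in\{0,\pm1\}^{m\times N}$ and $b\in\{0,1\}^m$ such that $Ap=b$ has a solution in $\{0,1\}^N$. Its order is $n=2m+N+2$. Find $p\in\mathbb R^N_+$ with $\|Ap-b\|_1\le n^{-2}$.

The output of FEAS need not be integral, so this is an LO problem. In both problems $\log(1/\varepsilon)=O(\log n)$.

**Definition 1** An algorithm has *parallel iterations* if it stores $n^{O(1)}$ bits and each iteration is computed by a logspace-uniform Boolean circuit of size $n^{O(1)}$ and depth $(\log n)^{O(1)}$. Preprocessing is counted among the iterations. A randomized algorithm may use random bits and must succeed with probability at least $2/3$.

Linear systems over the rationals and over $\mathbb F_2$ can be solved by such circuits [5, 18]. Thus one iteration may solve polynomially many independent Newton systems, evaluate algebraic AET functions to polynomial precision, test polynomially many step lengths, and apply polylogarithmically many correctors. Iterations that contain an inherently sequential subroutine are not covered.

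### 2.2 Programs

A *program* of length $T$ has $S$ one-bit registers, initially zero. It is a list of $T$ instructions $z_i\leftarrow\beta(z_j,z_k)$, where each $\beta$ is any Boolean function of two arguments. Its output is the final value of $z_1$.

For $0\le t<T$, let $F_t:\mathbb F_2^S\to\mathbb F_2^S$ be the map of instruction $t$, and let $I_t$ be the set of at most three registers that it mentions. The true states are $z^0=0$ and $z^{t+1}=F_t(z^t)$. Note that $F_t(z)-z$ depends only on the registers in $I_t$.

**Hypothesis 1** There is no $c>0$ such that all programs of length $T$ with $S\le(\log T)^{7/5}$ can be evaluated by uniform bounded-error randomized circuits of size $T^{O(1)}$ and depth $O(T^{1-c})$.

For example, consider a hash function on $\ell$ bits that uses $O(\ell)$ registers and $\ell^{O(1)}$ instructions. Iterating it $2^{\ell^{3/4}}$ times is such a program. Hypothesis 1 holds if one such hash chain admits no polynomial speed-up. Sequentiality of hash chains is a usual assumption in cryptography, and it is provable for a random oracle [3, 7]. We use Hypothesis 1 only in Theorem 2(a).

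## 3 The Linear System of a Program

### 3.1 Views and Certified Fingerprints

A *view* $V$ is a subspace of the linear forms on $\mathbb F_2^S$. It divides $\mathbb F_2^S$ into $|V|=2^{\dim V}$ *classes*, on each of which all its forms are constant. The view of an $\mathbb F_2$-linear map is the span of its coordinate forms. We write $Z_I$ for the view of the registers in $I$, and $0$ for the zero view. A real function on $\mathbb F_2^S$ is *$V$-measurable* if it is constant on each class of $V$.

A *table* on $V$ is a nonnegative function $\nu$ on the classes of $V$. For $V$-measurable $\phi$, put

$$\nu[\phi]=\sum_\Gamma\nu(\Gamma)\phi(\Gamma),$$

where $\Gamma$ runs over the classes. This expression is linear and monotone in $\phi$. Tables $\nu$ on $V$ and $\nu'$ on $V'\supseteq V$ are *$\zeta$-consistent* if

$$|\nu[\phi]-\nu'[\phi]|\le\zeta\quad\text{for all $V$-measurable }\phi:\mathbb F_2^S\to[0,1].$$

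This holds whenever the *marginal equations*

$$\nu(\Gamma)=\nu'[\mathbf 1_\Gamma]\qquad(\Gamma\text{ a class of }V) \tag{2}$$

have total absolute error at most $\zeta$.

Given a reference state $z^*$, let $\chi_V$ be the indicator of the class of $V$ that contains $z^*$, and let $\psi_i$ be the indicator of $z_i\ne z_i^*$. Then $\chi_{V+V'}=\chi_V\chi_{V'}$.

A good fingerprint rarely takes its correct value on an incorrect state. We need this property for consistent tables, which need not come from any distribution on states.

**Definition 2** Let $\mathcal H$ be a list of views, and let $\mathcal C$ be a set of views containing $0$ and all members of $\mathcal H$. The pair $(\mathcal H,\mathcal C)$ is *$(\delta,c)$-certified* if the following holds for every reference state, every register $i$ and every $\zeta\ge0$. If $\nu_C$ is a table on $C+Z_{\{i\}}$ for each $C\in\mathcal C$, and $\nu_C,\nu_{C'}$ are $\zeta$-consistent whenever $C\subseteq C'$, then

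$$\mathbb E_{H\in\mathcal H}\,\nu_H[\psi_i\chi_H]\le\delta\,\nu_0[\psi_i]+c\zeta. \tag{3}$$

We measure the size of the pair by

$$\Lambda=|\mathcal H|\max_{H\in\mathcal H}|H|,\qquad \Sigma=|\mathcal C|\max_{C\in\mathcal C}|C|.$$

### 3.2 The Linear System

Fix a program with $T\ge2$ and a $(\delta,c)$-certified pair with $0<\delta\le1/2$. Put

$$J=\left\lceil\frac{\log T}{\log(1/\delta)}\right\rceil,$$

so that $\delta^J\le1/T$. For a sequence $\rho=(H_1,\dots,H_l)\in\mathcal H^l$, write $|\rho|=l$ and $W_\rho=H_1+\dots+H_l$. Let $\rho H$ denote $\rho$ with $H$ appended.

The variables are the entries of tables

$$p^{t,\rho}_{C,I}\ \text{ on }\ W_\rho+C+Z_I\qquad(0\le t\le T,\ \ |\rho|\le J,\ \ C\in\mathcal C,\ \ |I|\le3).$$

The system $Ap=b$ consists of the following equations.

- **(E1)** The equations (2) hold between $p^{t,\rho}_{C,I}$ and $p^{t,\rho}_{C',I'}$ whenever $C\subseteq C'$ and $I\subseteq I'$.
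- **(E2)** $p^{t,\rho H}_{0,I}=p^{t,\rho}_{H,I}$ for $|\rho|<J$ and $H\in\mathcal H$.
- **(E3)** $p^{t+1,\rho}_{0,\emptyset}(\Gamma)=p^{t,\rho}_{0,I_t}[\mathbf 1_\Gamma\circ F_t]$ for $t<T$, $|\rho|=J$ and every class $\Gamma$ of $W_\rho$.
- **(E4)** $p^{0,\rho}_{0,\emptyset}(\Gamma)=0$ for $|\rho|=J$ and every class $\Gamma$ not containing the zero state.
- **(E5)** The two entries of the *output table* $p^{T,\emptyset}_{0,\{1\}}$ sum to 1.

Equation (E3) is well defined: since $F_t(z)-z$ depends only on the registers in $I_t$, the function $\mathbf 1_\Gamma\circ F_t$ is $(W_\rho+Z_{I_t})$-measurable.

All coefficients lie in $\{0,\pm1\}$. Placing mass 1 on the class of $z^t$ in every table of time $t$ gives a solution in $\{0,1\}^N$. Thus we have an instance of FEAS.

There are at most $(T+1)(J+1)|\mathcal H|^J$ pairs $(t,\rho)$. Each has $O(|\mathcal C|S^3)$ tables, with at most $8|W_\rho|\max_C|C|$ entries per table. Counting pairs of tables for (E1), we obtain

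$$T\le n=O\left(TJS^6\Sigma^2\Lambda^J\right),\qquad \Lambda^J\le\Lambda T^\sigma,\qquad \sigma=\frac{\log\Lambda}{\log(1/\delta)}. \tag{4}$$

The essential point is that $\Sigma$ is not raised to the power $J$.

## 4 Analysis of the construction

### 4.1 The analysis of the linear system

Let $p\ge0$ and $\|Ap-b\|_1\le\zeta$. Each use of (E1), (E2) or (E3) on a function with values in $[0,1]$ then causes an error of at most $\zeta$. At time $t$ we take $z^t$ as the reference state, and we write $\chi^t,\psi^t$ for the corresponding indicators. Define

$$\eta_t=\mathbb E_{|\rho|=J}\ p^{t,\rho}_{0,\emptyset}\big[1-\chi^t_{W_\rho}\big],\qquad 
d_l(t,i)=\mathbb E_{|\rho|=l}\ p^{t,\rho}_{0,\{i\}}\big[\psi^t_i\chi^t_{W_\rho}\big].$$

Thus $\eta_t$ is the mass with an incorrect fingerprint, and $d_l(t,i)$ is the mass whose error in register $i$ escapes $l$ fingerprints. Put $K=2c+2J+3\ge5$.

**Lemma 1** *For all $t$ and $i$,*

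$$d_0(t,i)\le d_J(t,i)+\eta_t+(2J+1)\zeta,\qquad d_J(t,i)\le\frac{2\eta_t}T+2K\zeta. \tag{5}$$

*Proof.* We omit $t$ from the notation and write $d_l=d_l(t,i)$. Fix $\rho$ of length $J$. Using (E1) and (E2) once for each entry of $\rho$ gives

$$d_0\le p^\rho_{0,\{i\}}[\psi_i]+2J\zeta.$$

We have $\psi_i\le\psi_i\chi_{W_\rho}+(1-\chi_{W_\rho})$. Applying (E1) to the last term and averaging over $\rho$ proves the first inequality.

Now let $|\rho|=l<J$. Define tables on $C+Z_{\{i\}}$ by

$$\nu_C[\phi]=p^\rho_{C,\{i\}}[\chi_{W_\rho}\phi].$$

By (E1) they satisfy the assumption of Definition 2. From (E2) and (3), we obtain

$$\mathbb E_H\ p^{\rho H}_{0,\{i\}}[\psi_i\chi_{W_{\rho H}}]\le\mathbb E_H\,\nu_H[\psi_i\chi_H]+\zeta\le\delta\,p^\rho_{0,\{i\}}[\psi_i\chi_{W_\rho}]+(c+1)\zeta.$$

Averaging over $\rho$ gives $d_{l+1}\le\delta d_l+(c+1)\zeta$. Since $\delta\le1/2$ and $\delta^J\le1/T$, it follows that

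$$d_J\le\frac{d_0}T+2(c+1)\zeta\le\frac{d_J+\eta}T+K\zeta.$$

As $T\ge2$, this proves the second inequality. □

An instruction can amplify only those errors that the fingerprints miss. By Lemma 1, these amount to a fraction $O(1/T)$ of the error already detected.

**Lemma 2** *If $\zeta\le10^{-5}/(KT)$, then the larger entry of the output table corresponds to the output of the program.*

*Proof.* Let $|\rho|=J$. If $z$ agrees with $z^t$ on $W_\rho$ and on the registers in $I_t$, then $F_t(z)$ agrees with $z^{t+1}$ on $W_\rho$. Therefore

$$\big(1-\chi^{t+1}_{W_\rho}\big)\circ F_t\le\big(1-\chi^t_{W_\rho}\big)+\sum_{i\in I_t}\psi^t_i\chi^t_{W_\rho}.$$

Apply $p^{t,\rho}_{0,I_t}$ to both sides. Use (E3) on the left and (E1) on each of the at most four terms on the right, and average over $\rho$. By (5),

$$\eta_{t+1}\le\eta_t+\sum_{i\in I_t}d_J(t,i)+5\zeta\le\Big(1+\frac6T\Big)\eta_t+7K\zeta.$$

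Equation (E4) gives $\eta_0\le\zeta$, so $\eta_T\le8\exp(6)KT\zeta$. The incorrect entry of the output table is $d_0(T,1)$. By (5),

$$d_0(T,1)\le2\eta_T+3K\zeta\le10^4KT\zeta\le0.1.$$

By (E5), the correct entry is at least $0.8$. □

### 4.2 The analysis of the fingerprints

Let $\mathbb F$ be a field whose size $Q$ is a power of 2. The first construction is the usual low-degree fingerprint, analyzed one variable at a time as in [12, 16].

**Lemma 3** *Let $a,D$ be positive integers with $D^a\ge S$ and $D\le Q$. There is an $(aD/Q,\,3a)$-certified pair with*

$$\Lambda\le Q^{a+1},\qquad \Sigma=O(aSQ^{a+D}).$$

*Proof.* Label the registers by distinct $\alpha\in\{0,\dots,D-1\}^a$, and put

$$f_z=\sum_\alpha z_\alpha X_1^{\alpha_1}\cdots X_a^{\alpha_a}.$$

Let $\mathcal H$ list the views of $z\mapsto f_z(r)$ for $r\in\mathbb F^a$.

For a register $\alpha$ and $r\in\mathbb F^l$ with $0\le l\le a$, let $Y_{\alpha,r}$ be the view of the coefficient of $X_{l+1}^{\alpha_{l+1}}\cdots X_a^{\alpha_a}$ in $f_z(r,X_{l+1},\dots,X_a)$. For $l<a$, the coefficient of $X_{l+2}^{\alpha_{l+2}}\cdots X_a^{\alpha_a}$ in the same expression is a polynomial $u_z(X_{l+1})$ of degree less than $D$. Let $U_{\alpha,r}$ be the view of $z\mapsto u_z$. Take $\mathcal C$ to consist of $0$ and all these views. The size bounds follow.

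Fix $\alpha$ and omit it from the notation. The view $Y_r$ records one coefficient of $u_z$, and $Y_{(r,r')}$ records $u_z(r')$. Both are contained in $U_r$. If $\chi_{Y_r}(z)=0$, then $u_z-u_{z^*}$ is nonzero and has fewer than $D$ roots. Hence, pointwise,

$$\mathbb E_{r'\in\mathbb F}\,\chi_{Y_{(r,r')}}\le\chi_{Y_r}+D/Q.$$

Multiply by $\psi$, apply $\nu_{U_r}$, and use consistency on each of the three terms:

$$\mathbb E_{r'}\,\nu_{Y_{(r,r')}}[\psi\chi_{Y_{(r,r')}}]\le\nu_{Y_r}[\psi\chi_{Y_r}]+\frac DQ\,\nu_0[\psi]+3\zeta.$$

For $l=0$ we have $\psi\chi_{Y_r}=0$. For $l=a$ the views $Y_r$ are the members of $\mathcal H$. Averaging over $r$ and summing over $l$ gives (3). □

The exponent $1/3$ requires $\Lambda=\delta^{-2-o(1)}$. In Lemma 3, an unlucky value of any one of the $a$ random coordinates can hide an error. In the next construction, almost all random coordinates must be unlucky at once.

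**Lemma 4** *Let $D,g,G$ be positive integers with $Dg\ge S$, $D\le Q$ and $g<G\le Q$. There is a $(\delta,\,2G+5)$-certified pair with*

$$\delta=2(D/Q)^{G-g},\qquad \Lambda\le Q^{2G},\qquad \Sigma=O\big(GQ^{gG+3G+D}\big).$$

*Proof.* Label the registers by distinct pairs $(\alpha,\beta)$ with $0\le\alpha<D$ and $0\le\beta<g$. Put

$$f_z(X,Y)=\sum_{\alpha,\beta}z_{\alpha\beta}X^\alpha Y^\beta=\sum_\beta f_{z,\beta}(X)Y^\beta.$$

Fix distinct $y_1,\dots,y_G\in\mathbb F$ and an extension field $\mathbb K$ of $\mathbb F$ with $Q^G$ elements. Define views by the following maps:

$$\begin{aligned}
H_r&:\ z\mapsto\big(f_z(r_1,y_1),\dots,f_z(r_j,y_j)\big)&&(r\in\mathbb F^j,\ 0\le j\le G),\\
R_j&:\ z\mapsto f_z(X,y_j)\in\mathbb F[X]&&(1\le j\le G),\\
U_\xi&:\ z\mapsto f_z(\xi,Y)\in\mathbb K[Y]&&(\xi\in\mathbb K),\\
B_\beta&:\ z\mapsto f_{z,\beta}(X)\in\mathbb F_2[X]&&(0\le\beta<g).
\end{aligned}$$

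Let $\mathcal H$ list the views $H_r$ with $r\in\mathbb F^G$. Let $\mathcal C$ consist of $0$, the members of $\mathcal H$, and all views

$$B_\beta,\qquad B_\beta+U_\xi,\qquad U_\xi+H_r\ \ (j\le G),\qquad U_\xi+H_r+R_{j+1}\ \ (j<G),$$

where $r\in\mathbb F^j$. There are $O(GQ^{2G})$ such views, each with at most $Q^{gG+G+D}$ classes. This gives the size bounds.

Fix a register $(\alpha,\beta)$ and let $\psi$ be its error indicator. Write $\Delta=f_z-f_{z^*}$ and $\Delta_\beta=f_{z,\beta}-f_{z^*,\beta}$. Fix $\xi\in\mathbb K$ for the moment, and define the $U_\xi$-measurable functions

$$\theta_j(z)=\begin{cases}D/Q&\text{if }\Delta(\xi,y_j)\ne0,\\ 1&\text{otherwise.}\end{cases}$$

For $0\le j\le G$, put

$$\pi_j=\mathbb E_{r\in\mathbb F^j}\ \nu_{U_\xi+H_r}\big[\psi\,\chi_{H_r}\,\theta_{j+1}\cdots\theta_G\big].$$

Let $j<G$ and $r\in\mathbb F^j$. If $\Delta(\xi,y_{j+1})\ne0$, then $\Delta(X,y_{j+1})$ is nonzero and has fewer than $D$ roots. Hence, pointwise,

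$$\mathbb E_{r'\in\mathbb F}\,\chi_{H_{(r,r')}}\le\chi_{H_r}\theta_{j+1}.$$

The view $U_\xi+H_r+R_{j+1}$ does not depend on $r'$, and it contains both $U_\xi+H_r$ and $U_\xi+H_{(r,r')}$. Multiply the last inequality by $\psi\theta_{j+2}\cdots\theta_G$, apply the table of this view, and use consistency on both sides. This yields $\pi_{j+1}\le\pi_j+2\zeta$. Consequently,

$$\mathbb E_H\,\nu_H[\psi\chi_H]\le\pi_G+\zeta\le\nu_{U_\xi}[\psi\,\theta_1\cdots\theta_G]+(2G+1)\zeta. \tag{6}$$

Let $\phi_\xi$ be the indicator of $\Delta_\beta(\xi)=0$. If $\phi_\xi(z)=0$, then $\Delta(\xi,Y)$ is nonzero and vanishes at fewer than $g$ of the points $y_j$. Therefore

$$\theta_1\cdots\theta_G\le(D/Q)^{G-g}+\phi_\xi.$$

The function $\phi_\xi$ is both $U_\xi$-measurable and $B_\beta$-measurable. Passing through the view $B_\beta+U_\xi$, we obtain

$$\nu_{U_\xi}[\psi\,\theta_1\cdots\theta_G]\le(D/Q)^{G-g}\nu_0[\psi]+\nu_{B_\beta}[\psi\phi_\xi]+3\zeta. \tag{7}$$

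Finally, $\psi(z)=1$ implies $\Delta_\beta\ne0$, so that $\mathbb E_\xi\,\psi\phi_\xi\le DQ^{-G}\psi$. Thus

$$\mathbb E_\xi\,\nu_{B_\beta}[\psi\phi_\xi]\le DQ^{-G}\nu_0[\psi]+\zeta. \tag{8}$$

The left side of (6) does not depend on $\xi$. Average (6) and (7) over $\xi$, and use (8) together with $DQ^{-G}\le(D/Q)^{G-g}$. This proves (3). □

### 4.3 The analysis of the weighted problem

We pass from FEAS to (1) by the self-dual embedding [20, 24]. Put

$$\hat A=\begin{pmatrix}A\\-A\end{pmatrix},\qquad \hat b=\begin{pmatrix}b\\-b\end{pmatrix},\qquad 
\bar M=\begin{pmatrix}0&\hat A&-\hat b\\-\hat A^T&0&0\\ \hat b^T&0&0\end{pmatrix},$$

$$u=e-\bar Me,\qquad M=\begin{pmatrix}\bar M&u\\-u^T&0\end{pmatrix},\qquad q=\begin{pmatrix}0\\ n\end{pmatrix}.$$

The matrix $M$ is skew-symmetric of order $n$, its entries are integers of absolute value at most $n$, and $Me+q=e$. Write $x=(y,v,\tau,\vartheta)$ according to the blocks. For $0<\mu\le1$, define

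$$\mathcal N(\mu)=\{x>0:\ s=Mx+q>0,\ \|xs-\mu e\|\le\mu/4\}.$$

**Lemma 5** *If $x\in\mathcal N(\mu)$, then all entries of $x$ and $s$ lie in $[\mu/(4n),\,3n]$, and $p=v/\tau$ satisfies $\|Ap-b\|_1\le3n^3\mu$.*

*Proof.* Each product $x_is_i$ lies in $[3\mu/4,\,5\mu/4]$. Skew-symmetry gives $x^Ts=n\vartheta$, so $\vartheta\le5\mu/4$. It also gives $(x-e)^T(s-e)=0$, whence

$$e^Tx+e^Ts=n+n\vartheta\le3n.$$

The bounds on the entries follow.

Let $p^*\in\{0,1\}^N$ solve $Ap=b$, and put $\bar x=(0,p^*,1)$. Then $\bar M\bar x=0$. If $\bar s$ denotes the first $n-1$ entries of $s$, then

$$\bar x^T\bar s=\vartheta\,u^T\bar x=\vartheta\,e^T\bar x\le5n\mu/4.$$

So the entry of $s$ paired with $\tau$ is at most $5n\mu/4$, and therefore $\tau\ge3/(5n)$. The first block of $s\ge0$ gives $\|Av-b\tau\|_\infty\le n\vartheta$. Hence $\|Ap-b\|_\infty\le3n^2\mu$, which proves the last claim. □

**Lemma 6** *For large $n$, an instance of FEAS of order $n$ can be solved by $\lceil6\log n\rceil$ successive calls to HALVE of order $n$, together with computations of polynomial size and polylogarithmic depth.*

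*Proof.* Start with $e\in\mathcal N(1)$. Suppose that $x\in\mathcal N(\mu)$, where $\mu=2^{-k}>n^{-6}$, and that the entries of $x$ are multiples of $n^{-12}$. Then $(M/\mu,\,q/\mu,\,x)$ is a valid input of HALVE. With $\mu'=\mu/2$, its output $x'$ and $s'=Mx'+q$ satisfy

$$\|x's'-\mu'e\|\le\mu'/5.$$

Round the entries of $x'$ to multiples of $n^{-12}$. This changes each entry of $s'$ by at most $n^{-10}$. By Lemma 5, positivity is preserved and each product changes by at most $4n^{-9}$. For large $n$ we have $4n^{-8.5}\le\mu'/20$, so the rounded point lies in $\mathcal N(\mu')$.

After $\lceil6\log n\rceil$ calls we have $\mu\le n^{-6}$. Lemma 5 then gives $p\ge0$ with $\|Ap-b\|_1\le3n^{-3}\le n^{-2}$. □

## 5 Lower bounds on the number of iterations

We first state the unconditional reduction.

**Theorem 1** *The output of a program of length $T$ with $S$ registers can be computed from one call to FEAS of order $n$, or from $O(\log n)$ successive calls to HALVE of order $n$. The remaining work is done by uniform deterministic circuits of size $n^{O(1)}$ and depth $(\log n)^{O(1)}$. The order satisfies:*

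*(a) $n\le T^{3+o(1)}$ if $S\le(\log T)^{7/5}$;*

*(b) $n\le T^{k+3+o(1)}$ if $S\le(\log T)^k$, for each fixed integer $k\ge1$;*

*(c) $n\le2^{O(\log^2T)}$ if $S\le T$.*

*In particular, FEAS and HALVE are hard for SC under NC Turing reductions.*

*Proof.* We may assume that $T$ is large. Put $\lambda=\log T$.

(a) Apply Lemma 4 with

$$D=\lceil\lambda^{0.95}\rceil,\qquad g=\lceil\lambda^{0.45}\rceil,\qquad G=\lceil\lambda^{0.5}\rceil,\qquad \log Q=\lceil(\log\lambda)^2\rceil.$$

Since $g=o(G)$ and $\log D=o(\log Q)$, we have $\log(1/\delta)=(1-o(1))G\log Q$. Hence $\sigma\le2+o(1)$. Moreover, $(gG+3G+D)\log Q=o(\lambda)$, so both $\Lambda$ and $\Sigma$ are $T^{o(1)}$. Now (4) gives $n\le T^{3+o(1)}$.

(b) Apply Lemma 3 with $a=k+1$, $D=\lceil\lambda^{k/(k+1)}\rceil$ and the same $Q$. Then $\log(1/\delta)=(1-o(1))\log Q$, so $\sigma\le k+2+o(1)$. Again $\Lambda$ and $\Sigma$ are $T^{o(1)}$, and (4) gives the bound.

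(c) Apply Lemma 3 with $a=\lceil\lambda\rceil$ and $D=2$, and let $Q$ be the least power of 2 that is at least $(2a)^2$. Then $\delta\le Q^{-1/2}$ and $\sigma\le2(a+1)$. Both $\Lambda$ and $\Sigma$ are $2^{O(\lambda\log\lambda)}$, so $n\le2^{O(\lambda^2)}$.

In all three cases $\delta\le1/2$, $K=O(\lambda)$ and $n\ge T$. Thus $n^{-2}\le10^{-5}/(KT)$ for large $T$. By Lemma 2, every valid output of FEAS determines the output of the program. Lemma 6 replaces the call to FEAS by calls to HALVE.

The fields have size at most $T$ and can be found by parallel exhaustive search. The tables and equations are generated independently of one another, without running the program. Their classes and inclusions are computed by linear algebra over $\mathbb F_2$. This takes polynomial size and polylogarithmic depth in $n$ [5, 18].

Finally, fix a machine that uses polynomial time and polylogarithmic space. Given an input, store the configuration of the machine in polylogarithmically many registers. One step is simulated by polynomially many instructions, in which the input bits occur as constants. The resulting program can be written down in NC, and (b) applies to it. □

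The iteration bounds now follow.

**Theorem 2** *Consider algorithms with parallel iterations, in the sense of Definition 1, for either HALVE or FEAS.*

*(a) Under Hypothesis 1, no such algorithm, deterministic or randomized, has an iteration bound $O(n^{1/3-c})$ with $c>0$.*

*(b) If such an algorithm has an iteration bound $n^{o(1)}$, then every language in SC has circuits of size $\ell^{O(1)}$ and depth $\ell^{o(1)}$ on inputs of length $\ell$. The circuits are randomized if the algorithm is.*

*(c) If such an algorithm is deterministic and has an iteration bound $(\log n)^{O(1)}$, then $\mathrm{SC}\subseteq\mathrm{NC}$ and $\mathrm{EXP}=\mathrm{PSPACE}$.*

*Proof.* The outputs of both problems can be verified in NC. For a randomized algorithm, we run $n$ independent copies in parallel and keep a valid output. All $O(\log n)$ calls in Theorem 1 then succeed with probability $1-o(1)$. Thus an iteration bound $B(n)$ yields circuits for program evaluation of size $B(n)n^{O(1)}$ and depth $B(n)(\log n)^{O(1)}$.

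(a) We may assume $c<1/3$. Theorem 1(a) gives polynomial size and depth $T^{1-3c+o(1)}$, which contradicts Hypothesis 1.

(b) This follows from Theorem 1(b) and the simulation of SC given above.

(c) Theorem 1(b) gives $\mathrm{SC}\subseteq\mathrm{NC}$. A Boolean circuit with $T$ gates and fixed inputs is a program with $T$ registers. By Theorem 1(c), it can be evaluated by uniform circuits of quasi-polynomial size and polylogarithmic depth, and hence in polylogarithmic space [4]. Therefore every language in P can be decided in polylogarithmic space. Padding gives $\mathrm{EXP}=\mathrm{PSPACE}$. □

**Remark 1** In HALVE, the handicap is zero, the accuracy is constant, the ratio $\max x_0s_0/\min\omega$ is at most $5/2$, and each number has $O(\log n)$ bits. Theorem 2(a) therefore also excludes bounds of the form

$$f\Big(\kappa,\ \frac{\max x_0s_0}{\min\omega},\ \varepsilon\Big)\,n^{1/3-c}\,(L\log n)^{O(1)}$$

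for $P_*(\kappa)$-WLCPs, under the same hypothesis and for the same class of algorithms. Here $f$ is any locally bounded function, and $L$ is the largest bit length of an input number.

## 6 Conclusion

We have shown that halving the weights of a skew-symmetric WLCP of order $n$, repeated $O(\log n)$ times, can carry out $n^{1/3-o(1)}$ steps of an arbitrary computation with small memory. Under Hypothesis 1, no AET function, kernel function, wide neighborhood or randomization can bring the worst-case iteration exponent below $1/3$, as long as each iteration is parallelizable. The same holds for LO with inverse polynomial accuracy.

Two questions remain open. We do not close the gap between the exponent $1/3$ and the classical exponent $1/2$. We also do not know whether the order in Theorem 1(c) can be made polynomial, which would show that both problems are P-hard.
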